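\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\qE}{\mathsf{E}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Local Information in End-to-End Relay Selection with Channel Probing:
A Two-Thirds Law for Layered Networks with Brownian Line Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packet crossing a sleep-wake cycling sensor network can be forwarded by a local rule, or by a
globally optimal rule that requires the whole network to be surveyed. We determine how much is
lost when the survey extends only $r$ layers ahead of the packet. In our model the nodes lie on
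parallel lines, and the cumulative net cost of moving along each line is an independent Brownian
motion with drift. Awake relays of the next line are met at Poisson points. Each can be probed, at
a cost, to learn the power needed to reach it, and cannot be recalled later. For any channel
distribution and probing cost we obtain the globally optimal cost per layer in closed form: it is
the mean of an explicit density whose mode is the cost of the best purely local rule. Our main
result is that the best policy seeing $r$ layers exceeds the global optimum by
$\Theta(r^{-2/3})$ per layer. This requires a condition on deep fades, which holds for Rayleigh
fading and log-normal shadowing but not for gains taking finitely many values. Under the same
condition we prove that the stationary solution of the Bellman equation has the
Kardar--Parisi--Zhang fluctuation exponents. No exact solvability is assumed.
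\end{abstract}

\section{Introduction}
Consider a sensor network whose nodes sleep most of the time and wake up without coordination. An
alarm packet reaches the sink over many hops. At each hop its custodian must pick a relay from
those that happen to be awake, and it learns the quality of the channel to a relay only by spending
energy on a probe. A cheap hop need not be a good one, since it may lead into an expensive part of
the network.

Two approaches have been studied. One computes the cost-to-go of every node by a Bellman--Ford
iteration \cite{kim}, which needs a network-wide configuration phase. The other solves a one-hop
problem and applies its solution at every hop. Naveen and Kumar \cite{nk-probing,nk-tmc} took the
second approach. They found the threshold structure of the one-hop problem, with and without
probing, and assessed the end-to-end performance by simulation.

Between these extremes lie the policies that know the network up to some distance $r$ ahead. How
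large must $r$ be for such a policy to come within $\epsilon$ of the global optimum? If the
influence of distant nodes decayed exponentially, $r$ of order $\log(1/\epsilon)$ would do. If
cutting a route into separately planned pieces cost a bounded amount per cut, order $1/\epsilon$
would do.

We answer this question for a layered network in which every layer presents a relay selection
problem with probing. The answer is $r=\Theta(\epsilon^{-3/2})$. The exponent is the same for every
wake-up rate, every probing cost, and every channel distribution satisfying a condition on deep
fades. The main idealization is that the static costs within a layer are Brownian.

\textbf{\emph{Outline and Our Contributions:}}
Section~\ref{sec:model} gives the model and discusses related work. Sections~\ref{sec:bellman} and
\ref{sec:fluct} treat policies that know the whole network, and Section~\ref{sec:local} treats
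those that see $r$ layers. Our results for this model are the following.
\begin{itemize}
\item For any channel distribution, we give closed forms for the long-run costs of the global
optimum and of the best purely local rule (Theorem~\ref{thm:closed}).

\item Under the deep-fade condition, the optimal expected cost over $n$ layers exceeds its linear
term by $\Theta(n^{1/3})$. In the stationary solution the optimal route wanders by
$\Theta(n^{2/3})$ and the cost-to-go has variance $\Theta(n^{2/3})$ (Theorem~\ref{thm:kpz}). These
are the Kardar--Parisi--Zhang (KPZ) exponents.

\item Under the same condition, every policy that sees $r$ layers loses at least $cr^{-2/3}$ per
layer, however it uses memory or randomization. An explicit threshold rule loses at most
$Cr^{-2/3}$ (Theorem~\ref{thm:main}). This is our main result.
\end{itemize}
Section~\ref{sec:conclusion} concludes. The longer proofs of lemmas are in the Appendices.

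\section{System Model: The End-to-End Problem}
\label{sec:model}
The nodes are placed densely along parallel lines, numbered $1,2,\dots$, and $t$ denotes position
along a line. The packet starts at $T_0=0$ on line $1$. It is passed along line $k$ over short
links, in the direction of increasing $t$, until it \emph{crosses} to the next line over a long link
at some position $T_k>T_{k-1}$. It is delivered at the $n$-th crossing.

\textbf{\emph{Line Costs:}}
Moving from $s$ to $t$ on line $k$ costs $A_k(t)-A_k(s)$. This represents the delay and energy of
the short links, less a credit for the progress they make. It is a sum of many small static terms
of either sign, and we model it as
\begin{equation*}
A_k(t)=t+\sigma B_k(t),
\end{equation*}
where $\sigma>0$ and $B_1,B_2,\dots$ are independent two-sided standard Brownian motions. Any other
positive drift can be reduced to $1$ by rescaling $t$. The functions $A_k$ are what a configuration
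phase would measure.

\textbf{\emph{Sleep-Wake Process:}}
On each line the packet meets awake relays of the next line at the points of a Poisson process of
rate $1/\tau$. Each relay announces its location $\ell$ relative to the forwarder. These locations
are i.i.d.\ with an arbitrary distribution $L$.

\textbf{\emph{Channel Model:}}
Crossing to a relay at $\ell$ costs a power $P\in[0,\infty)$ with c.d.f.\ $F_\ell$. The value of $P$
is learnt by probing, at a cost $\delta\ge0$. Wake-ups, locations and powers are independent across
relays and lines, and independent of the $B_k$. Theorems~\ref{thm:kpz} and \ref{thm:main} need the
following.

\begin{definition}[Deep-Fade Condition]
\label{def:fade}
Each $F_\ell$ is absolutely continuous, and there is a $K>0$ such that, for all $\ell$,
\begin{equation*}
F_\ell'(v)\ge e^{-K(1+v)}F_\ell(v)\qquad\text{for almost every } v>0 .
\end{equation*}
\end{definition}

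\emph{Remark:} In the channel model of \cite{nk-probing}, $P=d_\ell/G$, where $G$ is the channel
gain and the path-loss factor $d_\ell$ lies in a compact subset of $(0,\infty)$. Under Rayleigh
fading $G$ is a unit exponential, so $F_\ell'(v)/F_\ell(v)=d_\ell/v^2$. Under log-normal shadowing
this ratio is bounded below on $(0,1]$, and is at least $e^{-C(1+\log^2v)}$ for $v\ge1$. The
condition holds in both cases. It fails when $G$ takes finitely many values, as in the numerical
work of \cite{nk-probing}.

\textbf{\emph{Sequential Decision Problem:}}
On meeting a relay the forwarder either \emph{continues} or \emph{probes}. After probing it either
\emph{crosses} or continues. A relay that has been passed cannot be recalled. Let $\cost_{k,l}$ be
the sum of the line, probing and power costs paid on lines $k+1,\dots,l$.

\begin{definition}[The Class $\Pi_r$]
For $r\in\{0,1,\dots,\infty\}$, the class $\Pi_r$ consists of the policies with $\E T_n<\infty$ whose
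decisions on line $k$ depend only on the relays and probe outcomes seen so far, on private
randomization, and on the entire paths $B_j$, $j\le\min\{k+r-1,n\}$.
\hfill$\blacksquare$
\end{definition}

Thus $\Pi_0$ is the purely local class and $\Pi_\infty$ is unrestricted. We study
\begin{equation*}
V_n(r)=\inf_{\pi\in\Pi_r}\E_\pi[\cost_{0,n}],\qquad
\gamma_r=\lim_{n\to\infty}\frac{V_n(r)}{n}=\inf_n\frac{V_n(r)}{n}.
\end{equation*}
Concatenating policies shows that $V_n(r)$ is subadditive in $n$, which gives the limit. Line costs
are integrable, because $\E T_n<\infty$ and $\E\sup_{t\ge0}(|B_k(t)|-t)<\infty$. Policies with
infinite expected cost are ignored from here on.

\emph{Remark:} For $\sigma=0$ the cost on one line is the objective of \cite{nk-probing}, with
distance in the role of delay, reward $-P$, and the trade-off multiplier absorbed in the units.
Unlike \cite{nk-probing}, we have an unlimited supply of relays and no recall.

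\textbf{\emph{Notation:}}
Positive constants $c,C$ depend only on $\tau,\delta,\sigma,L$ and $\{F_\ell\}$, and may change from
line to line. So may the threshold implied by ``large.'' We write $\qE$ for expectation conditional
on all the Brownian motions in use, and $\E$ for the full expectation.

\textbf{\emph{Related Work:}}
Our one-hop problem is adapted from \cite{nk-probing}. The probing test below is Weitzman's
reservation rule \cite{weitzman}, and the differential equation for stopping at Poisson offers goes
back to Karlin \cite{karlin} and Elfving \cite{elfving}. Melodia et al.\ \cite{melodia} posed the
choice of a topology knowledge range as an optimization problem. A different restriction, on the
number of link weights inspected, is studied for trees by Pemantle \cite{pemantle} and for graphs of
bounded doubling dimension by Karntikoon et al.\ \cite{hints}. We know of no earlier sharp rate for
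the loss due to a limited knowledge range in such a network.

Our Bellman equation, read backwards in $t$, is a known system of interacting diffusions with a
nonlinearity $f$. For $f(v)=e^v$ it is the polymer of O'Connell and Yor \cite{oy}. Its product-form
equilibrium for general $f$ is also known; see \cite{dgp,lns}. Lemma~\ref{lem:stationary} is the
reversibility argument of \cite{oy}. What we add there is the identification with a forwarding
problem.

The method of deriving KPZ exponents from a variance identity and a change of slope is due to Cator
and Groeneboom \cite{cg} and Bal\'azs et al.\ \cite{bcs}. Sepp\"al\"ainen and Valk\'o \cite{sv}
applied it to $f(v)=e^v$. We follow it in Lemmas~\ref{lem:identities} and \ref{lem:bounds}, and
Lemma~\ref{lem:blind} borrows the idea of a localized change of measure from the same literature.
Extensions beyond solvable models have relied on a concavity property of the dynamics \cite{bks}.

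The closest result to Theorem~\ref{thm:kpz} is that of Landon, Noack and Sosoe \cite{lns}. They
obtain the variance exponent for a class of smooth nonlinearities satisfying, in our notation,
$f''\ge\kappa f'$ for a constant $\kappa>0$. This forces exponential growth. Our $f$ grows linearly,
because relays wake up at a finite rate, and probing can give it corners. Lemma~\ref{lem:confine}
handles both features. It also applies to suboptimal policies, which is what the lower bound in
Theorem~\ref{thm:main} requires.

\section{Unrestricted Class $\Pi_\infty$: The Bellman Equation}
\label{sec:bellman}

\subsection{Threshold Rules and Regret}
Suppose that crossing is worth $v$ to the forwarder. The \emph{threshold rule with price $v$} probes
a relay at $\ell$ if $\E_\ell(v-P)^+>\delta$, and then crosses if $P\le v$. Its surplus and its
crossing rate, per unit distance, are
\begin{equation*}
f(v)=\frac1\tau\int\big(\E_\ell(v-P)^+-\delta\big)^+L(d\ell),\qquad
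a(v)=\frac1\tau\int\one\{\E_\ell(v-P)^+>\delta\}\,F_\ell(v)\,L(d\ell).
\end{equation*}
The function $a$ is non-decreasing, vanishes on $(-\infty,0]$, and tends to $1/\tau$. Also
$f(v)=\int_{-\infty}^va$. Hence $f$ is convex, non-decreasing, Lipschitz and not affine.

Let $J_k(t)$ stand for the cost-to-go at position $t$ after $k$ crossings. The price on line $k$ is
$u_k=J_{k-1}-J_k$, and the Bellman equation is
\begin{equation}
\label{eq:bellman}
(J_{k-1}+A_k)'(t)=f(u_k(t)),\qquad k=1,\dots,n .
\end{equation}
Only the sum on the left is differentiable. We will also need approximate solutions.

\begin{lemma}
\label{lem:verify}
Fix continuous functions $A_1,\dots,A_n,J_0,\dots,J_n$ of at most linear growth, with each
$J_{k-1}+A_k$ continuously differentiable. Put $\beta_k=(J_{k-1}+A_k)'-f(u_k)$. For a policy started
at $T_0=s$, let $k(t)$ be the number of crossings up to position $t$, and let
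\begin{equation*}
X(t)=(\text{cost paid up to }t)+J_{k(t)}(t),
\end{equation*}
stopped at $T_n$. Then $X(t)-\int_s^{t\wedge T_n}\beta_{k(x)+1}(x)\,dx$ is a submartingale. It is a
martingale under the threshold rule with prices $u_k(t)$.
\end{lemma}
\begin{IEEEproof}
Between relays on line $k$, $X$ changes at rate $(J_{k-1}+A_k)'$. At a relay it jumps by $0$ if there
is no probe, by $\delta$ if the relay is probed and passed, and by $\delta+P-u_k(t)$ if it is used.
Given the past and $\ell$, the mean jump is at least $-(\E_\ell(u_k(t)-P)^+-\delta)^+$, with equality
under the threshold rule. Average over $\ell$ and multiply by the rate $1/\tau$.
\end{IEEEproof}

For a solution of (\ref{eq:bellman}), define the \emph{regret}
\begin{equation*}
\reg_{k,l}=\cost_{k,l}+J_l(T_l)-J_k(T_k)=X(T_l)-X(T_k).
\end{equation*}
The process $|X|$ is at most a constant times $1+|T_n|$, plus the total probing and power payments.
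So optional stopping applies when $\qE T_n<\infty$. Given the history up to $T_k$, the regret then
has non-negative mean, and it has mean zero under the threshold rule. In particular, if that rule has
$\qE T_n<\infty$, then
\begin{equation}
\label{eq:var}
J_0(s)=\min\ \qE\big[\cost_{0,n}+J_n(T_n)\big],
\end{equation}
where the minimum is over policies started at $s$ with $\qE T_n<\infty$. Adding one constant to all
the $J_k$ changes neither prices nor regrets.

\subsection{A Stationary Solution}
Let $\Phi(v)=\int_{-\infty}^vf$. For $|b|\le\frac12$ define the probability density
\begin{equation}
\label{eq:density}
p_b(v)\ \propto\ \exp\Big(\frac{(1+b)v-\Phi(v)}{\sigma^2}\Big),\qquad v\in\mathbb{R}.
\end{equation}
It is log-concave, and $p_b(v)\le Ce^{-cv^2}$ for $v\ge0$. Write $\mu_b$ for its mean and
$\sigma^2\nu_b$ for its variance. Put $\mu=\mu_0$ and $\nu=\nu_0$.

We impose a fictitious terminal cost, which stands for the network beyond line $n$.

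\begin{lemma}
\label{lem:stationary}
Let $W$ be a two-sided standard Brownian motion independent of $B_1,\dots,B_n$, and let
$|b|\le\frac12$. Equation (\ref{eq:bellman}) has a solution $J^b$, with prices $u^b$ and terminal cost
$J_n^b(t)=\sigma W(t)+bt$, such that:
\begin{enumerate}
\item[(i)] $u_k^b(s)$ is a measurable function, the same for every $s$, of the increments after $s$
of $B_k,\dots,B_n,W$;
\item[(ii)] $(J_k^b(t)-J_k^b(0)-bt)/\sigma$ is a two-sided standard Brownian motion for each $k$;
\item[(iii)] for each $s$, the prices $u_1^b(s),\dots,u_n^b(s)$ are i.i.d.\ with density $p_b$;
\item[(iv)] the threshold rule with prices $u^b$, started at $0$, has $\Prob(T_n>x)\le ne^{-cx/n}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The price on each line is a reversible diffusion in $t$. See Appendix~\ref{app:stationary}.
\end{IEEEproof}

Write $\E_b$ for expectation under the rule in (iv). With fixed prices and the same relays, $T_n$ is
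non-decreasing in the starting position. So by (i) and (iv), almost surely, (\ref{eq:var}) holds for
$J^b$ at all $s$ simultaneously.

\begin{lemma}
\label{lem:identities}
For $|b|<\frac12$ and $s\ge0$,
\begin{enumerate}
\item[(i)] $\mu_b$ is smooth in $b$, with $\frac{d}{db}\mu_b=\nu_b$ and $\frac{d^2}{db^2}\mu_b<0$;
\item[(ii)] $\E J_0^b(0)=n\mu_b$ and $\E_bT_n=n\nu_b$;
\item[(iii)] $\mathrm{Var}\big(J_0^b(0)-\sigma W(s)\big)=\sigma^2\,\E_b|T_n-s|$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:identities}.
\end{IEEEproof}

We will often evaluate a Brownian motion at a position that depends on it.

\begin{lemma}
\label{lem:brownian}
Let $W$ be a two-sided standard Brownian motion, $s$ a random variable independent of $W$, and $S$
any random variable. Then
\begin{equation*}
\E|W(S)-W(s)|\le C\big(\E|S-s|^{2/3}\big)^{3/4}\le C\big(\E|S-s|\big)^{1/2}.
\end{equation*}
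\end{lemma}
\begin{IEEEproof}
The variable $\sup_x(|W(x)|-|x|^{2/3})$ has finite mean. By Brownian scaling,
$\sup_x(|W(s+x)-W(s)|-\eta|x|^{2/3})$ has mean $C\eta^{-3}$ for every $\eta>0$. Take
$\eta=(\E|S-s|^{2/3})^{-1/4}$. The second inequality is Jensen's.
\end{IEEEproof}

\subsection{The Local and Global Optima}

\begin{theorem}
\label{thm:closed}
For any channel distributions and any $\delta\ge0$, the purely local cost $\gamma_0$ is the unique
root of $f(v)=1$, and
\begin{equation*}
\gamma_\infty=\mu=\frac{\int v\,e^{(v-\Phi(v))/\sigma^2}\,dv}{\int e^{(v-\Phi(v))/\sigma^2}\,dv}
\ <\ \gamma_0 .
\end{equation*}
Moreover $n\mu\le V_n(\infty)\le n\mu+C\sqrt n$, and $\gamma_r-\gamma_\infty\le Cr^{-1/2}$ for
$r\ge1$.
\end{theorem}
\begin{IEEEproof}
Take any policy, and let $W$ be independent of it. Then $\E W(T_n)=0$, so (\ref{eq:var}) gives
\begin{equation}
\label{eq:lower}
\E\cost_{0,n}+b\,\E T_n\ge n\mu_b .
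\end{equation}
The case $b=0$ is the lower bound on $V_n(\infty)$.

For the upper bound, let the policy generate $W$ privately and use the threshold rule with prices
$u^0$. Its mean regret is zero, so its expected cost is $n\mu-\sigma\E_0[W(T_n)-W(n\nu)]$. By
Lemma~\ref{lem:brownian},
\begin{equation}
\label{eq:upper}
V_n(\infty)\le\E_0\cost_{0,n}\le n\mu+C\big(\E_0|T_n-n\nu|\big)^{1/2}.
\end{equation}
The last expectation is at most $2n\nu$. This proves $\gamma_\infty=\mu$. The bound on $\gamma_r$
follows from $r\gamma_r\le V_r(r)=V_r(\infty)$.

Under a policy in $\Pi_0$, $T_{k-1}$ and $T_k$ are independent of $B_k$, so the Brownian part of the
cost has mean zero. Let $f(\theta)=1$. Lemma~\ref{lem:verify}, with $A_k(t)=t$ and
$J_k=(n-k)\theta$, gives $V_n(0)=n\theta$. Finally, $\int p_0'=0$ gives $\int fp_0=1$. Since $f$ is
convex and not affine, and $p_0>0$ everywhere, we get $f(\mu)<1$. Hence $\mu<\theta$.
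\end{IEEEproof}

\emph{Discussion:} The density $p_0$ peaks where $f(v)=1$. So the best local rule pays the
\emph{mode} of $p_0$ per layer, and the global optimum pays its \emph{mean}. Both use the same
probing and crossing tests. Global knowledge only replaces a constant price by one that varies along
the line.

\section{Unrestricted Class $\Pi_\infty$: Fluctuation Results}
\label{sec:fluct}
From here on we assume the deep-fade condition. Consider $m$ lines, where $m$ is large, and put
$h=m^{-1/3}$. For $|b|\le\frac14$, construct $J^b$, $J^{b+h}$ and $J^{b-h}$ from the same $W$, and
define
\begin{equation}
\label{eq:G}
G_\pm(s)=J_0^b(s)-J_0^{b\pm h}(s)\pm h(s+m\nu_b)
=\sum_{k=1}^m\big(u_k^b(s)-u_k^{b\pm h}(s)\big)\pm hm\nu_b .
\end{equation}
By Lemma~\ref{lem:stationary}, $G_\pm$ is stationary in $s$. Also $G_\pm(s)-G_\pm(0)$ is the
difference of two driftless Brownian motions, and Lemma~\ref{lem:brownian} applies to each of them.

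\subsection{Policies with Small Regret Do Not Stray}
Applying (\ref{eq:var}) with the slopes $b\pm h$ bounds the mean $\qE T_m$ of any policy with small
regret. It does not bound the spread of $T_m$ caused by the random wake-ups and channels. The next
lemma does so, and it is the only place where the deep-fade condition is used directly.

\begin{lemma}
\label{lem:confine}
Let $I$ be a closed interval of length at most $m^5$. There is a function $\Xi_I\ge0$ of the Brownian
motions, with $\E\Xi_I\le Cm^{1/4}$, such that the following holds almost surely. For every
$s\in I$, every $\Lambda\ge0$, and every policy started at $s$ with $\qE T_m<\infty$,
\begin{equation*}
h\,\qE\Big[\big(|T_m-s-m\nu_b|-\Lambda m^{2/3}\big)^+;\ T_m\in I\Big]
\le\qE\reg_{0,m}+\Big(\max_\pm G_\pm(s)-\Lambda m^{1/3}\Big)^++\Xi_I ,
\end{equation*}
where the regret is relative to $J^b$.
\end{lemma}
\begin{IEEEproof}
We apply Lemma~\ref{lem:verify} to a smoothed minimum of the three solutions. See
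Appendix~\ref{app:confine}.
\end{IEEEproof}

\begin{lemma}
\label{lem:bounds}
For $|b|\le\frac18$ and $\Lambda\ge1$,
\begin{enumerate}
\item[(i)] $\E_b|T_m-m\nu_b|\le Cm^{2/3}$;
\item[(ii)] $\E\,G_\pm(s)^2\le Cm^{2/3}$;
\item[(iii)] $\E_b\big(|T_m-m\nu_b|-\Lambda m^{2/3}\big)^+\le C(\Lambda^{-1}+m^{-1/12})\,m^{2/3}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lem:confine} bounds the wandering by the cost fluctuations, and
Lemma~\ref{lem:identities}-(iii) bounds these by the wandering. Appendix~\ref{app:bounds} combines
the two.
\end{IEEEproof}

\subsection{The Cost of Not Knowing What Lies Ahead}
We next consider a policy that ignores the terminal cost. Its starting position may have been chosen
with knowledge of the $m$ lines, provided it stays near a position chosen without that knowledge.

\begin{lemma}
\label{lem:blind}
Let the packet enter the first of the $m$ lines at a random position $S$, and let $s_0$ be a random
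position independent of $B_1,\dots,B_m$. Both are determined before any relay is met on these lines.
Suppose that $W$ is independent of $B_1,\dots,B_m$, $s_0$ and all the inputs of $S$ and of the
policy, taken together. Put $y=m^{-4/9}\,\E|S-s_0|^{2/3}$. Then the regret relative to $J^0$
satisfies
\begin{equation*}
\E\reg_{0,m}\ge\big(c-C\sqrt y\,\big)\,m^{1/3}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
We tilt $W$ up and down over a window of order $m^{2/3}$. Neither tilt is unlikely, and no single
policy is good for both. See Appendix~\ref{app:blind}.
\end{IEEEproof}

\begin{theorem}
\label{thm:kpz}
Under the deep-fade condition, for all large $n$,
\begin{equation*}
cn^{1/3}\le V_n(\infty)-n\gamma_\infty\le Cn^{1/3}.
\end{equation*}
For the stationary solution, $\E_0|T_n-n\nu|$ and $\mathrm{Var}\big(J_0^0(0)-J_n^0(n\nu)\big)$ both
lie between $cn^{2/3}$ and $Cn^{2/3}$.
\end{theorem}
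\begin{IEEEproof}
The upper bounds on $\E_0|T_n-n\nu|$ and $V_n(\infty)$ follow from Lemma~\ref{lem:bounds}-(i) and
(\ref{eq:upper}). For any policy and an independent $W$ we have $\E\reg_{0,n}=\E\cost_{0,n}-n\mu$.
So Lemma~\ref{lem:blind}, with $S=s_0=0$, gives the lower bound on $V_n(\infty)$. Substituting it in
(\ref{eq:upper}) gives $\E_0|T_n-n\nu|\ge cn^{2/3}$. The variance bounds follow from
Lemma~\ref{lem:identities}-(iii).
\end{IEEEproof}

\emph{Discussion:} Planning $r$ lines at a time therefore loses order $r^{1/3}$ per block. This does
not yet settle the problem for $\Pi_r$. A policy in $\Pi_r$ sees a new line at every crossing, so it
never reaches the end of a block uninformed. We now show that this gains at most a constant factor.

\section{Restricted Class $\Pi_r$: The Two-Thirds Law}
\label{sec:local}

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Under the deep-fade condition, for every $r\ge1$,
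\begin{equation*}
c\,r^{-2/3}\le\gamma_r-\gamma_\infty\le C\,r^{-2/3}.
\end{equation*}
Further, there is a constant $C_0$ such that, for all $n\ge C_0r$,
\begin{equation*}
c\,n\,r^{-2/3}\le V_n(r)-V_n(\infty)\le C\,n\,r^{-2/3}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
By Theorems~\ref{thm:closed} and \ref{thm:kpz}, $V_m(\infty)\le m\mu+Cm^{1/3}$ for all $m\ge1$.
Concatenating blocks of at most $r$ lines gives $V_n(r)\le n\mu+C\lceil n/r\rceil r^{1/3}$. This
proves both upper bounds. The second lower bound follows from the first, because
$V_n(r)\ge n\gamma_r$ and $V_n(\infty)\le n\mu+Cn^{1/3}$. Since $\gamma_r$ is non-increasing in $r$,
it suffices to prove the first lower bound for large $r$.

Let $n=Nr$. We need only consider policies in $\Pi_r$ with
\begin{equation}
\label{eq:good}
\E\cost_{0,n}\le n\mu+nr^{-2/3}.
\end{equation}
Fix one. Let $W$ be independent of it, and let $J=J^0$ be the stationary solution on all $n$ lines.
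Call lines $(i-1)r+1,\dots,ir$ \emph{block $i$}, and put $R_i=\E\reg_{(i-1)r,ir}\ge0$. Then
\begin{equation}
\label{eq:sumR}
\sum_{i=1}^NR_i=\E\cost_{0,n}-n\mu\le Nr^{1/3}.
\end{equation}
Set $s_0=0$ and $s_i=T_{(i-1)r}+r\nu$ for $i\ge1$, and define
\begin{equation*}
\xi_i=T_{ir}-s_i,\qquad x_i=r^{-4/9}\,\E|\xi_i|^{2/3}.
\end{equation*}
Thus $s_i$ is a forecast of $T_{ir}$, and $\xi_0=x_0=0$. Because the policy is in $\Pi_r$,
\begin{equation}
\label{eq:indep}
s_i\ \text{ is independent of }\ (B_{ir+1},\dots,B_n,W).
\end{equation}
From (\ref{eq:good}), and (\ref{eq:lower}) with $b=-\frac14$, we get $\E T_n\le Cn$. Hence
\begin{equation}
\label{eq:crude}
\sum_{i=1}^N\E|\xi_i|\le CNr .
\end{equation}

\emph{Step 1: the forecasts are accurate on average.}
Apply Lemma~\ref{lem:confine} to block $i$, with $m=r$, $b=0$ and $\Lambda=0$. The terminal cost is
$J_{ir}$. By Lemma~\ref{lem:stationary} it is, up to an additive constant, $\sigma$ times a Brownian
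motion independent of the lines of the block. Take
\begin{equation*}
I=[\,s_{i-1}-r^3,\ s_{i-1}+r\nu+2r^3\,],\qquad
\mathcal{E}_i=\{|\xi_{i-1}|\le r^3,\ |\xi_i|\le r^3\}.
\end{equation*}
On $\mathcal{E}_i$ both $T_{(i-1)r}$ and $T_{ir}$ lie in $I$. By (\ref{eq:indep}), $s_{i-1}$ is
independent of the Brownian motions from which $\Xi_I$ and $G_\pm$ are built. So
$\E\Xi_I\le Cr^{1/4}$, and Lemmas~\ref{lem:brownian} and \ref{lem:bounds}-(ii) give
\begin{equation*}
\E|G_\pm(T_{(i-1)r})|\le\E|G_\pm(s_{i-1})|+Cr^{1/3}x_{i-1}^{3/4}\le Cr^{1/3}\big(1+x_{i-1}^{3/4}\big).
\end{equation*}
Use Lemma~\ref{lem:confine} conditionally on the history up to $T_{(i-1)r}$, on the event
$\{T_{(i-1)r}\in I\}$, and take expectations. All terms on its right side are non-negative, so
\begin{equation*}
r^{-2/3}\,\E\big[|\xi_i|;\mathcal{E}_i\big]\le r^{-1/3}R_i+C\big(1+x_{i-1}^{3/4}\big).
\end{equation*}
On $\mathcal{E}_i$ we use $r^{-4/9}|\xi_i|^{2/3}\le1+r^{-2/3}|\xi_i|$. Off $\mathcal{E}_i$ we have
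$|\xi_{i-1}|+|\xi_i|>r^3$, so $|\xi_i|^{2/3}\le(|\xi_{i-1}|+|\xi_i|)/r$. Therefore
\begin{equation*}
x_i\le r^{-1/3}R_i+C\big(1+x_{i-1}^{3/4}\big)+r^{-1}\E\big(|\xi_{i-1}|+|\xi_i|\big).
\end{equation*}
Let $\bar x=\frac1N\sum_{i=1}^Nx_i$, which is finite. Averaging over $i$, and using (\ref{eq:sumR}),
(\ref{eq:crude}) and concavity, we get $\bar x\le C(1+\bar x^{3/4})$. Hence
\begin{equation}
\label{eq:xbar}
\bar x\le C .
\end{equation}

\emph{Step 2: regret over $q$ consecutive blocks.}
Let $q\ge1$ be an integer and $m=qr$. Put
\begin{equation*}
y_i=m^{-4/9}\,\E|\xi_i|^{2/3}=q^{-4/9}x_i .
\end{equation*}
Fix $0\le i\le N-q$ and let $k=ir$. For a Brownian motion $w$, let $H[w]$ be the cost-to-go at the
entry to lines $k+1,\dots,k+m$ when their terminal cost is $\sigma w$. The corresponding regret is
\begin{equation*}
\reg[w]=\cost_{k,k+m}+\sigma w(T_{k+m})-H[w](T_k).
\end{equation*}
Let $\sigma W_1=J_{k+m}-J_{k+m}(0)$, so that $\E\reg[W_1]=R_{i+1}+\dots+R_{i+q}$. Let $W_2$ be a new
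Brownian motion independent of everything else. By (\ref{eq:indep}), Lemma~\ref{lem:blind} applies to
$W_2$, with entry position $T_k$ and reference position $s_i$. It gives
\begin{equation*}
\E\reg[W_2]\ge\big(c-C\sqrt{y_i}\,\big)m^{1/3}.
\end{equation*}

We compare the two regrets. The position $T_k$ depends on no line beyond $k+r-1$. So
$(T_k,B_{k+1},\dots,B_{k+m})$ is independent of $W_1$, as it is of $W_2$, and
\begin{equation*}
\E H[W_1](T_k)=\E H[W_2](T_k).
\end{equation*}
Next, $\E W_2(T_{k+m})=0$. By (\ref{eq:indep}), $s_{i+q}$ is independent of $W_1$. So
$\E W_1(s_{i+q})=0$, and Lemma~\ref{lem:brownian} gives $|\E W_1(T_{k+m})|\le Cy_{i+q}^{3/4}m^{1/3}$.
Altogether,
\begin{equation}
\label{eq:window}
R_{i+1}+\dots+R_{i+q}\ge\big(c-Cy_i^{1/2}-Cy_{i+q}^{3/4}\big)m^{1/3},
\end{equation}
with constants that do not depend on $q$.

\emph{Step 3: summation.}
Let $N\ge2q$, and sum (\ref{eq:window}) over $0\le i\le N-q$. Each $R_j$ appears at most $q$ times.
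By (\ref{eq:xbar}) and concavity,
\begin{equation*}
q\sum_{j=1}^NR_j\ge N\big(c/2-Cq^{-2/9}\big)(qr)^{1/3}.
\end{equation*}
Fix $q$ so large that the bracket is at least $c/4$. This choice does not depend on $r$, $N$ or the
policy. By (\ref{eq:sumR}),
\begin{equation*}
\E\cost_{0,n}-n\mu\ge\tfrac{c}{4}\,q^{-2/3}\,n\,r^{-2/3}.
\end{equation*}
Take the infimum over policies and let $N\to\infty$.
\end{IEEEproof}

\emph{Discussion:} Seeing $r$ lines lets the packet adjust its position by about $r^{2/3}$, and such
an adjustment is worth about $r^{1/3}$. Over $qr$ lines the global optimum makes adjustments worth
about $(qr)^{1/3}$. For a large constant $q$, the former cannot make up for the latter.

\subsection{Policy Implementation}
The following rule attains the order $r^{-2/3}$. On entering a block of $r$ lines:
(\textbf{1})~draw a fictitious Brownian terminal cost $\sigma W$;
(\textbf{2})~solve the scalar equation (\ref{eq:bellman}) for each line of the block, last line
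first, choosing the solution of Lemma~\ref{lem:stationary};
(\textbf{3})~on line $k$, probe a relay met at $t$ if $\E_\ell(u_k(t)-P)^+>\delta$, and cross if
$P\le u_k(t)$.
By (\ref{eq:upper}) and Lemma~\ref{lem:bounds}-(i), the expected cost per line is at most
$\gamma_\infty+Cr^{-2/3}$. By Theorem~\ref{thm:main}, recomputing the prices more often cannot
improve the exponent.

\section{Conclusion}
\label{sec:conclusion}
We placed relay selection with channel probing inside a layered network with Brownian line costs. For
any channel, the purely local and the globally optimal costs per layer are the mode and the mean of
one explicit density. Under the deep-fade condition, seeing $r$ layers leaves a gap of exact order
$r^{-2/3}$. Coming within $\epsilon$ of the global optimum therefore takes $\Theta(\epsilon^{-3/2})$
layers of knowledge.

We have not identified the constant in this law. For gains with finitely many values, the only rate
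we have proved is the upper bound $O(r^{-1/2})$. Our proofs also use the Brownian line costs and the
absence of recall. Whether the same exponent holds for nodes scattered in the plane remains open.

\begin{thebibliography}{99}

\bibitem{kim}
J.~Kim, X.~Lin, and N.~B. Shroff, ``Optimal anycast technique for delay-sensitive energy-constrained
asynchronous sensor networks,'' \emph{IEEE/ACM Transactions on Networking}, vol.~19, 2011.

\bibitem{nk-probing}
K.~P. Naveen and A.~Kumar, ``Relay selection with channel probing in sleep-wake cycling wireless
sensor networks,'' \emph{ACM Transactions on Sensor Networks}, vol.~11, no.~3, 2015; arXiv:1107.5778.

\bibitem{nk-tmc}
K.~P. Naveen and A.~Kumar, ``Relay selection for geographical forwarding in sleep-wake cycling
wireless sensor networks,'' \emph{IEEE Transactions on Mobile Computing}, vol.~12, no.~3, 2013.

\bibitem{weitzman}
M.~L. Weitzman, ``Optimal search for the best alternative,'' \emph{Econometrica}, vol.~47, 1979.

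\bibitem{karlin}
S.~Karlin, ``Stochastic models and optimal policy for selling an asset,'' in \emph{Studies in Applied
Probability and Management Science}. Stanford University Press, 1962.

\bibitem{elfving}
G.~Elfving, ``A persistency problem connected with a point process,'' \emph{Journal of Applied
Probability}, vol.~4, 1967.

\bibitem{melodia}
T.~Melodia, D.~Pompili, and I.~F. Akyildiz, ``Optimal local topology knowledge for energy efficient
geographical routing in sensor networks,'' in \emph{IEEE INFOCOM}, 2004.

\bibitem{pemantle}
R.~Pemantle, ``Search cost for a nearly optimal path in a binary tree,'' \emph{Annals of Applied
Probability}, vol.~19, 2009.

\bibitem{hints}
K.~Karntikoon, Y.~Shen, S.~Gollapudi, K.~Kollias, A.~Schild, and A.~Sinop, ``First passage
percolation with queried hints,'' arXiv:2403.10640, 2024.

\bibitem{oy}
N.~O'Connell and M.~Yor, ``Brownian analogues of Burke's theorem,'' \emph{Stochastic Processes and
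their Applications}, vol.~96, 2001.

\bibitem{dgp}
J.~Diehl, M.~Gubinelli, and N.~Perkowski, ``The Kardar--Parisi--Zhang equation as scaling limit of
weakly asymmetric interacting Brownian motions,'' \emph{Communications in Mathematical Physics},
vol.~354, 2017.

\bibitem{lns}
B.~Landon, C.~Noack, and P.~Sosoe, ``KPZ-type fluctuation exponents for interacting diffusions in
equilibrium,'' \emph{Annals of Probability}, vol.~51, 2023.

\bibitem{cg}
E.~Cator and P.~Groeneboom, ``Second class particles and cube root asymptotics for Hammersley's
process,'' \emph{Annals of Probability}, vol.~34, 2006.

\bibitem{bcs}
M.~Bal\'azs, E.~Cator, and T.~Sepp\"al\"ainen, ``Cube root fluctuations for the corner growth model
associated to the exclusion process,'' \emph{Electronic Journal of Probability}, vol.~11, 2006.

\bibitem{sv}
T.~Sepp\"al\"ainen and B.~Valk\'o, ``Bounds for scaling exponents for a 1+1 dimensional directed
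polymer in a Brownian environment,'' \emph{ALEA}, vol.~7, 2010.

\bibitem{bks}
M.~Bal\'azs, J.~Komj\'athy, and T.~Sepp\"al\"ainen, ``Microscopic concavity and fluctuation bounds in
a class of deposition processes,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
Statistiques}, vol.~48, 2012.

\bibitem{bobkov}
S.~G. Bobkov, ``Isoperimetric and analytic inequalities for log-concave probability measures,''
\emph{Annals of Probability}, vol.~27, 1999.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:stationary}}
\label{app:stationary}
\begin{IEEEproof}
\emph{One line.} Let $(u(t))_{t\in\mathbb{R}}$ be the stationary diffusion with generator
$\sigma^2\partial_v^2+(1+b-f(v))\partial_v$. Its drift is Lipschitz, and it is reversible with
marginal density $p_b$. Define
\begin{equation*}
M^\pm(t)=\pm\big(u(t)-u(0)\big)+\int_0^t\big(f(u(x))-1-b\big)\,dx .
\end{equation*}
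The process $M^+$ is the noise driving $u$. It is a two-sided Brownian motion with variance
$2\sigma^2$ per unit length, and $(M^+(t))_{t\ge0}$ is independent of $u(0)$. The noise driving the
reversed process $u(-t)$ is $-M^-(-t)$. By reversibility, $M^-$ has the same law as $M^+$.

Let $M$ be a Brownian motion with the same variance, independent of $u$. Set
\begin{equation*}
\sigma W=\tfrac12(M^-+M),\qquad\sigma B_1=\tfrac12(M^--M).
\end{equation*}
Then $W$ and $B_1$ are independent standard Brownian motions. With $J_1(t)=\sigma W(t)+bt$ and
$J_0=J_1+u$, substitution gives
\begin{equation*}
J_0(t)+A_1(t)=u(0)+\int_0^tf(u(x))\,dx,\qquad J_0(t)-J_0(0)-bt=\tfrac12\big(M^+(t)+M(t)\big).
\end{equation*}
The first identity is (\ref{eq:bellman}). The second gives (ii). It also shows that
\begin{equation}
\label{eq:burke}
u(0)\ \text{ is independent of }\ \big(J_0(t)-J_0(0)\big)_{t\ge0}.
\end{equation}

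We next bound the crossing distance. A log-concave density $p$ on $\mathbb{R}$ with variance $w^2$
satisfies the Poincar\'e inequality $\mathrm{Var}_p(\phi)\le12w^2\int(\phi')^2p$ \cite{bobkov}. Since
$0\le a\le1/\tau$, we also have
\begin{equation*}
\Big(\int\phi p_b\Big)^2\int ap_b\le2\int a\phi^2p_b+\frac2\tau\mathrm{Var}_{p_b}(\phi).
\end{equation*}
Together these give $\int(\sigma^2(\phi')^2+a\phi^2)p_b\ge c\int\phi^2p_b$, uniformly in
$|b|\le\frac12$. By the Feynman--Kac formula,
\begin{equation}
\label{eq:fk}
\E\exp\Big(-\int_0^xa(u(t))\,dt\Big)\le e^{-cx}.
\end{equation}
The left side is $\Prob(T_1>x)$ under the threshold rule, so (\ref{eq:var}) holds.

By (\ref{eq:var}), $u(s)=J_0(s)-J_1(s)$ is the value of an optimization problem involving only the
increments of $B_1$ and $W$ after $s$. Two copies of $u(s)$ that are conditionally independent given
these increments therefore coincide. Hence $u(s)$ is almost surely a measurable function of them. By
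stationarity the function does not depend on $s$. This is (i).

\emph{Several lines.} Apply this construction for $k=n,n-1,\dots,1$. At each step the terminal cost
$J_k$ is, up to an additive constant, a Brownian motion of variance $\sigma^2$ and drift $b$,
independent of $B_1,\dots,B_k$. This gives (i) and (ii).

The prices $u_1(0),\dots,u_{k-1}(0)$ are functions of $B_1,\dots,B_{k-1}$ and the increments of
$J_{k-1}$ on $[0,\infty)$. By (\ref{eq:burke}), $u_k(0)$ is independent of these. This gives (iii).

If $T_n>x$, then for some $k$ the interval $((k-1)x/n,\,kx/n]$ of line $k$ contains no relay that the
rule would use. A union bound and (\ref{eq:fk}) give (iv).
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:identities}}
\label{app:identities}
\begin{IEEEproof}
\emph{Part (i).} Let $u$ have density $p_b$, with variance $k_2$ and third central moment $k_3$. Since
(\ref{eq:density}) is an exponential family, $\mu_b$ is smooth, and its first two derivatives are
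$k_2/\sigma^2$ and $k_3/\sigma^4$. The quadratic
\begin{equation*}
Q(v)=(v-\mu_b)^2-\frac{k_3}{k_2}(v-\mu_b)-k_2
\end{equation*}
is orthogonal under $p_b$ to all affine functions, and has two distinct real roots. Let $l$ be the
affine function that agrees with $f$ at these roots. By convexity $(f-l)Q\ge0$. This product is not
identically zero, because $f$ is not affine. Integration by parts now gives
\begin{equation*}
0<\E\big[(f(u)-l(u))Q(u)\big]=\E\big[(f(u)-1-b)Q(u)\big]=\sigma^2\E Q'(u)=-\sigma^2k_3/k_2 .
\end{equation*}
So $k_3<0$.

\emph{Part (ii).} We have $J_0^b(0)=\sum_ku_k^b(0)$. By Lemma~\ref{lem:stationary}-(iii) it has mean
$n\mu_b$ and variance $\sigma^2n\nu_b$. Use the threshold rule for $b$ as a candidate in
(\ref{eq:var}) for $b'$. Taking expectations,
\begin{equation*}
n\mu_{b'}\le n\mu_b+(b'-b)\,\E_bT_n .
\end{equation*}
Letting $b'\to b$ from both sides gives $\E_bT_n=n\nu_b$.

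\emph{Part (iii).} Replace $W(t)$ by $W(t)+\epsilon\min\{t^+,s\}$. By the Cameron--Martin formula the
new law is equivalent to the old one, with density $\exp(\epsilon W(s)-\epsilon^2s/2)$. So the
solution for the shifted path is almost surely defined and satisfies (\ref{eq:var}). Using the
unshifted threshold rule as a candidate,
\begin{equation*}
\E\big[J_0^b(0)\,e^{\epsilon W(s)-\epsilon^2s/2}\big]\le\E J_0^b(0)+\epsilon\sigma\,\E_b\min\{T_n,s\}
\end{equation*}
for all real $\epsilon$, with equality at $\epsilon=0$. Differentiating there gives
$\mathrm{Cov}(J_0^b(0),W(s))=\sigma\E_b\min\{T_n,s\}$. By (ii), the required variance is
\begin{equation*}
\sigma^2\big(\E_bT_n+s-2\,\E_b\min\{T_n,s\}\big)=\sigma^2\,\E_b|T_n-s| .
\end{equation*}
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:confine}}
\label{app:confine}
\begin{IEEEproof}
Put $\kappa=m^{-1/4}$, and define $v_*$ by $e^{-K(1+v_*)}=\kappa$. Then $v_*\ge c\log m$ for large
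$m$. By the deep-fade condition, $e^{-\kappa v}F_\ell(v)$ is non-decreasing on $(-\infty,v_*]$. Hence
so is $e^{-\kappa v}a(v)$. It follows that
\begin{equation}
\label{eq:convex}
z\mapsto f(\kappa^{-1}\log z)\quad\text{is convex on }(0,e^{\kappa v_*}].
\end{equation}

Let $t_0=s+m\nu_b$. Consider three solutions of (\ref{eq:bellman}), indexed by $i\in\{0,+,-\}$,
\begin{equation*}
J_k^{(0)}=J_k^b,\qquad J_k^{(\pm)}=J_k^{b\pm h}\mp ht_0+\Lambda m^{1/3}.
\end{equation*}
Their prices $u_k^{(i)}$ do not depend on $s$ or $\Lambda$. Define the smoothed minimum
\begin{equation*}
\tilde J_k=-\frac1\kappa\log\sum_ie^{-\kappa J_k^{(i)}},\qquad\tilde u_k=\tilde J_{k-1}-\tilde J_k .
\end{equation*}
Fix $k$ and $t$, and let $w_i$ be the probability weights proportional to
$e^{-\kappa J_{k-1}^{(i)}(t)}$. The function $\tilde J_{k-1}+A_k$ is the smoothed minimum of the
differentiable functions $J_{k-1}^{(i)}+A_k$. Therefore
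\begin{equation*}
(\tilde J_{k-1}+A_k)'=\sum_iw_if(u_k^{(i)}),\qquad e^{\kappa\tilde u_k}=\sum_iw_ie^{\kappa u_k^{(i)}}.
\end{equation*}
If all three prices are at most $v_*$, then (\ref{eq:convex}) and Jensen's inequality give
$(\tilde J_{k-1}+A_k)'\ge f(\tilde u_k)$. Otherwise we use $f\ge0$ and
$\tilde u_k\le\max_iu_k^{(i)}$. In both cases,
\begin{equation*}
(\tilde J_{k-1}+A_k)'(t)-f(\tilde u_k(t))\ge-e(t),\qquad
e(t)=\sum_{j=1}^m\sum_if(u_j^{(i)}(t))\,\one\{u_j^{(i)}(t)>v_*\}.
\end{equation*}
The Gaussian right tail of (\ref{eq:density}) gives $\E e(t)\le Cm\exp(-c\log^2m)$. So
\begin{equation*}
\Xi_I=\kappa^{-1}\log3+\int_Ie(t)\,dt
\end{equation*}
has mean at most $Cm^{1/4}$.

Let $X$ and $\tilde X$ be the processes of Lemma~\ref{lem:verify} for $J^b$ and $\tilde J$, under the
given policy. Let $\zeta=\min\{T_m,\max I\}$. That lemma gives
\begin{equation*}
\qE X(\zeta)-X(s)\le\qE\reg_{0,m},\qquad\qE\tilde X(\zeta)-\tilde X(s)\ge-\int_Ie(t)\,dt .
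\end{equation*}
The costs paid cancel in $X-\tilde X$. Writing $D_k=J_k^b-\tilde J_k$ and subtracting,
\begin{equation}
\label{eq:D}
\qE D_{k(\zeta)}(\zeta)\le D_0(s)+\qE\reg_{0,m}+\int_Ie(t)\,dt .
\end{equation}
The smoothed minimum lies below the true minimum, by at most $\kappa^{-1}\log3$. Hence $D_k\ge0$ for
every $k$, and
\begin{equation*}
D_m(t)\ge h\big(|t-t_0|-\Lambda m^{2/3}\big)^+,\qquad
D_0(s)\le\Big(\max_\pm G_\pm(s)-\Lambda m^{1/3}\Big)^++\kappa^{-1}\log3 .
\end{equation*}
On $\{T_m\in I\}$ we have $\zeta=T_m$ and $k(\zeta)=m$. Substituting in (\ref{eq:D}) proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:bounds}}
\label{app:bounds}
\begin{IEEEproof}
Define
\begin{equation*}
M(b)=1+m^{-2/3}\,\E_b|T_m-m\nu_b|,\qquad M^*(b)=\max\{M(b-h),M(b),M(b+h)\}.
\end{equation*}
Fix $|b|\le\frac14$. For $b'\in\{b-h,b,b+h\}$ let
\begin{equation*}
Y_{b'}=J_0^{b'}(0)-\sigma W(m\nu_b)-m\mu_{b'} .
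\end{equation*}
Since $m|\nu_{b'}-\nu_b|\le Cm^{2/3}$, Lemma~\ref{lem:identities} gives
$\E Y_{b'}^2\le Cm^{2/3}M(b')$. By (\ref{eq:G}),
\begin{equation*}
G_\pm(0)=Y_b-Y_{b\pm h}+m\big(\mu_b-\mu_{b\pm h}\pm h\nu_b\big).
\end{equation*}
The last term is $O(mh^2)=O(m^{1/3})$. Thus
\begin{equation}
\label{eq:G2}
\E\,G_\pm(0)^2\le Cm^{2/3}M^*(b).
\end{equation}

Apply Lemma~\ref{lem:confine} with $s=0$ and $I=[0,m^5]$ to the threshold rule for $b$, whose mean
regret is zero. By Lemma~\ref{lem:stationary}-(iv), $\E_b[T_m;\,T_m>m^5]\le C$. So for every
$\Lambda\ge0$,
\begin{equation}
\label{eq:tail}
h\,\E_b\big(|T_m-m\nu_b|-\Lambda m^{2/3}\big)^+
\le\E\Big(\max_\pm G_\pm(0)-\Lambda m^{1/3}\Big)^++Cm^{1/4}.
\end{equation}
Taking $\Lambda=0$ and using (\ref{eq:G2}), we find a constant $C_1\ge1$ such that
\begin{equation*}
M(b)\le C_1\sqrt{M^*(b)}\qquad\text{for all }|b|\le\tfrac14 .
\end{equation*}
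We also have the crude bound $M\le Cm^{1/3}$, from $\E_bT_m=m\nu_b$.

Start from $|b|\le\frac15$ and iterate the last display $j=\lceil\log m\rceil$ times. For large $m$
the slope stays in $[-\frac14,\frac14]$, since $jh\to0$. We get
\begin{equation*}
M(b)\le C_1^2\big(Cm^{1/3}\big)^{2^{-j}}\le C .
\end{equation*}
This proves (i). With (\ref{eq:G2}) and stationarity it proves (ii). Part (iii) follows from
(\ref{eq:tail}), (ii), and the inequality $(x-z)^+\le x^2/z$ for $z>0$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:blind}}
\label{app:blind}
\begin{IEEEproof}
The mean regret is non-negative, so we may assume $y\le1$. Since $s_0$ is independent of
$(B_1,\dots,B_m,W)$, we may measure positions from $s_0$ and take $s_0=0$.

Let $g=\sigma W$, $t_0=m\nu$ and $d=\Lambda m^{2/3}$, where the constant $\Lambda$ is fixed below.
Define the tilt
\begin{equation*}
\psi(t)=h\max\big\{-d,\ \min\{t-t_0,\ d\}\big\},\qquad\text{so that }|\psi|\le\Lambda m^{1/3}.
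\end{equation*}
Up to additive constants, the laws of $g\pm\psi$ are equivalent to that of $g$. So for each terminal
cost $\phi\in\{g,g+\psi,g-\psi\}$, the construction of Lemma~\ref{lem:stationary} almost surely gives
a solution satisfying (\ref{eq:var}). Denote its initial cost-to-go by $J_0[\phi]$, and put
\begin{equation*}
\rho(\phi)=\qE\big[\cost_{0,m}+\phi(T_m)-J_0[\phi](S)\big]\ge0 .
\end{equation*}
Here $\qE$ refers to the given policy, whose law does not depend on $W$. We must bound $\E\rho(g)$
from below. The terms $\pm\psi(T_m)$ cancel in the identity
\begin{equation}
\label{eq:second}
\rho(g+\psi)+\rho(g-\psi)-2\rho(g)=\qE\Delta(S),\qquad
\Delta=2J_0[g]-J_0[g+\psi]-J_0[g-\psi].
\end{equation}
By (\ref{eq:var}), $J_0[\phi](s)$ is concave in $\phi$ and $1$-Lipschitz in the supremum norm. Hence
\begin{equation}
\label{eq:range}
0\le\Delta(s)\le2\Lambda m^{1/3}\qquad\text{for all }s .
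\end{equation}

\emph{Step 1: a lower bound on $\E\Delta(S)$.}
Let $\qE_s^\pm$ refer to the threshold rule with prices $u^{\pm h}$ started at $s$. Use this rule as a
candidate in (\ref{eq:var}) for the terminal cost $g\pm\psi$. Since
$|\psi(t)-h(t-t_0)|=h(|t-t_0|-d)^+$,
\begin{equation*}
J_0[g\pm\psi](s)\le J_0^{\pm h}(s)\mp ht_0+h\,\qE_s^\pm\big(|T_m-t_0|-d\big)^+ .
\end{equation*}
Let $G=G_++G_-=2J_0^0-J_0^h-J_0^{-h}$, with $b=0$ in (\ref{eq:G}). Under each of the two rules $T_m$
is non-decreasing in $s$. So for all $|s|\le m^{2/3}$,
\begin{equation*}
\Delta(s)\ge G(s)-\Theta,\qquad
\Theta=h\sum_{\pm}\ \sum_{s'\in\{-m^{2/3},\,m^{2/3}\}}\qE_{s'}^\pm\big(|T_m-t_0|-d\big)^+ .
\end{equation*}
By Lemma~\ref{lem:identities}, there is a constant $c_0>0$ such that
\begin{equation*}
\E G(0)=m(2\mu_0-\mu_h-\mu_{-h})\ge4c_0m^{1/3}.
\end{equation*}
The four centers $s'+m\nu_{\pm h}$ are within $Cm^{2/3}$ of $t_0$. By Lemma~\ref{lem:bounds}-(iii) and
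stationarity, we can fix $\Lambda$ so that $\E\Theta\le c_0m^{1/3}$ for all large $m$.

By Markov's inequality, $\Prob(|S|>m^{2/3})\le y$. On that event we use only $\Delta\ge0$. Then
\begin{align}
\E\Delta(S)&\ge\E G(0)-\E\big[|G(0)|;\,|S|>m^{2/3}\big]-\E|G(S)-G(0)|-\E\Theta\nonumber\\
&\ge\big(3c_0-C\sqrt y\,\big)m^{1/3}.\label{eq:Dlow}
\end{align}
For the second term we used the Cauchy--Schwarz inequality and Lemma~\ref{lem:bounds}-(ii). For the
third we used Lemma~\ref{lem:brownian} and $y^{3/4}\le\sqrt y$.

\emph{Step 2: removing the tilt.}
Let $Z=(W(t_0+d)-W(t_0-d))/\sqrt{2d}$, which is standard normal. Adding $\pm\psi$ to $g$ shifts $Z$
by $\pm\alpha$, where
\begin{equation*}
\alpha=h\sqrt{2d}/\sigma=\sqrt{2\Lambda}/\sigma
\end{equation*}
does not depend on $m$. The Cameron--Martin density of this shift is $e^{\pm\alpha Z-\alpha^2/2}$.
Recall that $W$ is independent of everything else entering $\rho$, and that $\rho$ ignores additive
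constants. So for every $z>0$,
\begin{equation*}
\E\big[\rho(g\pm\psi);\,|Z|\le z\big]
=\E\big[\rho(g)\,e^{\pm\alpha Z-\alpha^2/2};\,|Z\mp\alpha|\le z\big]
\le e^{\alpha z+\alpha^2/2}\,\E\rho(g).
\end{equation*}
Use (\ref{eq:second}) on $\{|Z|\le z\}$ and (\ref{eq:range}) on its complement. This gives
\begin{equation*}
\E\Delta(S)\le2e^{\alpha z+\alpha^2/2}\,\E\rho(g)+2\Lambda m^{1/3}\,\Prob(|Z|>z).
\end{equation*}
Fix $z$ so that $2\Lambda\Prob(|Z|>z)\le c_0$. Comparing with (\ref{eq:Dlow}) gives
$\E\reg_{0,m}=\E\rho(g)\ge(c-C\sqrt y\,)m^{1/3}$.
\end{IEEEproof}

\end{document}
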